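# How far the relaxation range of perturbation-resilient block-iterative projection methods can be extended

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-iterative projection methods for linear equations converge under summable perturbations when the relaxation parameter lies in $(0,2/r)$, where $r$ is the largest spectral radius of a weighted block. We study how long the actual interval of convergence $(0,\Lambda)$ can be. The weights are scaled so that the block eigenvalues have mean one, as is automatic for the usual inverse squared row norms. We find the best possible upper bound on $\Lambda$ in terms of $r$, with the number of blocks unrestricted. It tends to Kahan's bound 2 as $r\to1$ and is asymptotic to $(3.2767\ldots)\,r$ as $r\to\infty$. For the symmetric method with $p$ blocks we prove the sharp bounds $\Lambda\le 2p$ and $r\Lambda\le1/\sin^2(\pi/4p)$. The nonsymmetric method obeys the same bounds up to absolute constants. It can approach these values even on nonsingular square systems, where the symmetric method has $\Lambda=2/r$. On suitable systems, the longer interval improves the asymptotic convergence rate by a factor of order $p^2$.

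**Keywords:** block-iterative algorithms; relaxation parameters; perturbation resilience; Kahan's theorem; Markov's inequality

## 1. Introduction

The speed of a block-iterative projection method depends on how large a relaxation parameter it tolerates. Nikazad, Davidi and Herman [12] proved perturbation resilience for a much wider range of parameters than was available in [3]. They reported tomographic reconstructions that were up to 355 times faster. This paper establishes how much wider the range can be made.

Let the system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1}$$

have no zero rows, and split it into blocks $A_tx=b^t$, $1\le t\le p$. It need not be consistent. Given symmetric positive definite weight matrices $M_t$, put

$$U_tx=x+\lambda_tA_t^TM_t(b^t-A_tx),\qquad \mathbf U=U_p\cdots U_1,\qquad \mathbf S=U_1\cdots U_pU_p\cdots U_1.\tag{2}$$

Write $H_t=A_t^TM_tA_t$, and let $\rho$ denote the spectral radius. Theorems 1 and 2 of [12], which build on [4, 5], show that iterating $\mathbf U$ or $\mathbf S$ gives convergence under summable perturbations if

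$$0<\lambda_t<2/\rho(H_t),\qquad 1\le t\le p.\tag{3}$$

As in the experiments of [12], we use a common parameter $\lambda_t=\lambda$. Fixed ratios between the $\lambda_t$ can be absorbed into the $M_t$. Condition (3) then becomes $0<\lambda<2/r$, where $r=\max_t\rho(H_t)$. We fix the scale of $\lambda$ by assuming

$$\sum_{t=1}^p\operatorname{tr}H_t=m.\tag{4}$$

Any weights satisfy (4) after multiplication by a common factor. The *standard weights* $M_t=\operatorname{diag}(1/\|a^i\|^2)$, where $a^i$ runs through the rows of $A_t$, satisfy it as they stand.

Condition (3) examines one block at a time, whereas the overshoot of one block may be repaired by another. For example, take four unit rows in the plane, with standard weights. Let the first block have directions $\pm30^\circ$ and the second $90^\circ\pm30^\circ$. Then (3) requires $\lambda<4/3$. However, the linear part of $\mathbf U$ is $(1-2\lambda+\frac34\lambda^2)I$, so there is convergence for all $0<\lambda<8/3$. The issue also arises in [12]: under an assumption on the line spacing, the value of $\lambda$ that performed best in its first experiment violates (3), as Section 4.3 shows.

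Our question is therefore the following. How large can $\Lambda$ be in a true statement of the form "the method converges whenever $0<\lambda<\Lambda$", if $\Lambda$ may depend on the whole system? The restriction to intervals starting at zero is needed for any bound to exist. If $30^\circ$ is replaced by a small angle $\theta$ above, the linear part of $\mathbf U$ vanishes at the large value $\lambda=1/(2\sin^2\theta)$.

The closest earlier result is Kahan's determinant argument for successive overrelaxation [11]. It gives $\Lambda\le2$ when $r=1$, that is, when every $U_t$ is a relaxed orthogonal projection. Spectral criteria for that setting are discussed in [8], and optimal parameters for two orthonormal blocks are found in [13]. We extend Kahan's bound, in sharp form, to every $r$.

The other antecedent is the theory of explicit Runge–Kutta methods. There Markov's inequality limits the real stability interval, and Chebyshev polynomials attain the limit; see [7, Section IV.2] and [16]. That theory covers commuting $H_t$, and we borrow its extremal polynomials. For noncommuting blocks we prove a Markov inequality for the trace that takes account of the ranks of the factors. We know of no earlier version of this inequality or of the sharp extension of Kahan's bound.

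Section 2 states the theorems and proves the upper bounds. Section 3 constructs the systems that approach them. Section 4 treats some particular systems, including those of parallel-beam tomography. Section 5 concludes.

## 2. Limits on the relaxation of perturbed block iterations

Let $\mathbf O$ be $\mathbf U$ or $\mathbf S$. We call $\lambda>0$ *admissible* for $\mathbf O$ if the conclusion of [12, Theorem 1] holds for it. That is, for all $b$ and $x^0$, all bounded $\{v^k\}$ and all summable nonnegative $\{\beta_k\}$, the sequence

$$x^{k+1}=\mathbf O(x^k+\beta_kv^k)$$

converges to a fixed point of $\mathbf O$, and this point solves (1) if (1) is consistent. Let $\Lambda_{\mathbf O}$ be the supremum of those $\Lambda$ for which every $\lambda\in(0,\Lambda)$ is admissible.

For $\tau>1$, there are unique $\xi,\eta>0$ with

$$\coth\xi=\tau,\qquad \eta\tanh\eta=\xi\coth\xi.\tag{5}$$

Define the continuous function

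$$F(\tau)=\tau\left(1+\frac{\sinh^2\eta}{\cosh^2\xi}\right).\tag{6}$$

As $\tau\to1$, we have $\xi\to\infty$ and $\eta-\xi\to0$, so $F(\tau)\to2$. As $\tau\to\infty$, we have $F(\tau)/\tau\to\cosh^2\eta_0=3.2767\ldots$, where $\eta_0\tanh\eta_0=1$.

**Theorem 1.** *Assume (4). If $\tau>1$ and $r\le\tau$, then*

$$2/r\le\Lambda_{\mathbf S}\le\Lambda_{\mathbf U}<F(\tau).$$

The first inequality is the known range (3). The last one holds for any number of blocks. The next theorem fixes that number instead.

**Theorem 2.** *Assume (4). For every system with $p$ blocks,*

$$\Lambda_{\mathbf S}\le2p,\qquad r\Lambda_{\mathbf S}\le\frac1{\sin^2(\pi/4p)},\tag{7}$$

$$\Lambda_{\mathbf U}<6p,\qquad r\Lambda_{\mathbf U}\le(1+e^2)p^2.\tag{8}$$

By the *asymptotic rate* of an operator we mean minus the logarithm of the spectral radius of its linear part, restricted to the row space of $A$.

**Theorem 3.** *The following hold for systems with the standard weights.*

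*(a) For each $\tau>1$, the supremum of $\Lambda_{\mathbf S}$ over systems with $r\le\tau$ and any number of blocks is $F(\tau)$.*

*(b) For each $p$, the suprema of $\Lambda_{\mathbf S}$ and $r\Lambda_{\mathbf S}$ over systems with $p$ blocks are the bounds in (7).*

*(c) If the rows of $A$ are independent, then $\Lambda_{\mathbf S}=2/r$. Nevertheless, if $\Lambda_{\mathbf S}$ is replaced by $\Lambda_{\mathbf U}$ in (a) and (b), and $A$ is required to be square and nonsingular, then the three suprema are at least the values stated there.*

*(d) Let $p\ge2$ and $0<C<1/(2\sin^2(\pi/4p))$. There are a system with $p$ blocks and a $\lambda<\Lambda_{\mathbf S}$ at which the asymptotic rates of $\mathbf U$ and $\mathbf S$ exceed $C$ times their respective rates for every choice of $\lambda_1,\dots,\lambda_p$ satisfying (3).*

The proofs of Theorems 1 and 2 use three lemmas. From now on the $H_t$ act on the row space of $A$, where $H=\sum_tH_t$ is positive definite. On this space the linear parts of $\mathbf U$ and $\mathbf S$ are

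$$Q(\lambda)=(I-\lambda H_p)\cdots(I-\lambda H_1)\qquad\text{and}\qquad Q(\lambda)^TQ(\lambda).$$

Let $h_1,\dots,h_m\ge0$ be the eigenvalues of the $p$ matrices $G_t=M_t^{1/2}A_tA_t^TM_t^{1/2}$, listed together. Their maximum is $r$, their mean is 1 by (4), and

$$\det Q(\lambda)=\prod_{i=1}^m(1-\lambda h_i).\tag{9}$$

**Lemma 4.** *A value $\lambda>0$ is admissible for $\mathbf U$ exactly when $\rho(Q(\lambda))<1$, and for $\mathbf S$ exactly when $\|Q(\lambda)\|<1$. Moreover, $2/r\le\Lambda_{\mathbf S}\le\Lambda_{\mathbf U}<\infty$, and $\Lambda_{\mathbf S}=2/r$ if the rows of $A$ are independent.*

**Proof.** Take $b=0$, no perturbations and $x^0$ in the row space. Admissibility forces $x^k\to0$, so the linear part has spectral radius below 1.

Conversely, suppose that this spectral radius is below 1. The null-space component of $x^k$ is changed only by the perturbations, so it converges. The row-space component follows a stable affine recursion with errors tending to zero, so it converges to the unique fixed point in the row space. If (1) is consistent, its solution in the row space is that fixed point. This proves both criteria. They imply $\Lambda_{\mathbf S}\le\Lambda_{\mathbf U}$, and (9) implies $\Lambda_{\mathbf U}<\infty$.

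For $x$ in the row space, put $y^t=M_t^{1/2}A_t(I-\lambda H_{t-1})\cdots(I-\lambda H_1)x$. Adding the changes of the squared norm over the $p$ steps gives

$$\|x\|^2-\|Q(\lambda)x\|^2=\lambda\sum_{t=1}^p\langle(2I-\lambda G_t)y^t,y^t\rangle.\tag{10}$$

If all $y^t$ vanish, then no step moves $x$, so $Ax=0$ and $x=0$. Thus $x\mapsto(y^1,\dots,y^p)$ is injective, and (10) gives $\|Q(\lambda)\|<1$ for $0<\lambda<2/r$.

If the rows are independent, this map is onto $\mathbb R^m$. At $\lambda=2/r$ we can then make one $y^t$ an eigenvector of $G_t$ for the eigenvalue $r$ and the others zero. Hence $\|Q(2/r)\|=1$. ∎

Kahan's argument evaluates (9) at a single $\lambda$. For $r>1$ the determinant may vanish there, so we average its logarithm over $\lambda$ instead. Every real $y$ can be written as $y=(w+1/w)/2$ with $w$ complex and $0<|w|\le1$. The factorization $2(y-\cos\theta)=w^{-1}(1-we^{i\theta})(1-we^{-i\theta})$ gives

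$$\log|2(y-\cos\theta)|=-\log|w|-2\sum_{k\ge1}\frac{\operatorname{Re}w^k}{k}\cos k\theta\quad\text{in }L^2(0,\pi).\tag{11}$$

**Lemma 5.** *Let $c,\xi>0$ and $\eta\ge0$ be arbitrary. Put $L(y)=c(y+\cosh2\xi)$ and $\gamma=2\eta/\sinh2\eta$, with $\gamma=1$ if $\eta=0$. Suppose that (4) holds, that $r\le L(\cosh2\eta)$, and that $|\det Q(\lambda)|\le1$ for $0<\lambda<1/L(-1)$. Then*

$$1/c<\sinh2\xi+2\xi/\gamma.$$

**Proof.** Note that $0<\gamma\le1$. By (11),

$$V(y):=\frac1\pi\int_0^\pi(1-\gamma\cos\theta)\log|2(y-\cos\theta)|\,d\theta=-\log|w|+\gamma\operatorname{Re}w.$$

Therefore, with $s\ge0$,

$$V(y)-\gamma y=\begin{cases}s+\gamma\sinh s,&y=-\cosh s,\\0,&-1\le y\le1,\\s-\gamma\sinh s,&y=\cosh s.\end{cases}$$

Since $s/\sinh s$ decreases, $V(y)\ge\gamma y$ for all $y\le\cosh2\eta$.

Define $y_i$ by $L(y_i)=h_i$, and put $y_-=-\cosh2\xi$. Then $y_i\le\cosh2\eta$, and the numbers $y_i-y_-$ have mean $1/c$. For $\lambda_\theta=1/L(\cos\theta)$ we have

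$$1-\lambda_\theta h_i=\frac{\cos\theta-y_i}{\cos\theta-y_-}.$$

The real polynomial (9) is not constant, so the hypothesis gives $|\det Q(\lambda_\theta)|<1$ for all but finitely many $\theta$. Consequently,

$$\begin{aligned}0&>\frac1{m\pi}\int_0^\pi(1-\gamma\cos\theta)\log|\det Q(\lambda_\theta)|\,d\theta\\&=\frac1m\sum_{i=1}^mV(y_i)-V(y_-)\ \ge\ \frac\gamma c-2\xi-\gamma\sinh2\xi.\end{aligned}$$

Dividing by $\gamma$ finishes the proof. ∎

The next lemma is the Markov inequality for the trace. Applying the scalar inequality to $\operatorname{tr}Q$ gives only $\Lambda\operatorname{tr}H\le2p^2\operatorname{rank}A$, which can be weaker by a factor $p$. Our proof removes poles by means of Potapov's elementary factors [14]. It then follows the idea of M. Riesz's interpolation formula, expressing a derivative through values on the unit circle.

**Lemma 6.** *If $\Lambda>0$ and $\|Q(\lambda)\|\le1$ for $0\le\lambda\le\Lambda$, then*

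$$\Lambda\sum_{t=1}^p\operatorname{tr}H_t\le2p\sum_{t=1}^p\operatorname{rank}H_t.$$

**Proof.** Put

$$\lambda(\zeta)=\tfrac\Lambda4(2-\zeta-\zeta^{-1}),\qquad W(\zeta)=Q(\lambda(\zeta)).\tag{12}$$

Then $W(1/\zeta)=W(\zeta)$, and $\|W\|\le1$ on the unit circle. Transposes below are taken without complex conjugation.

*Step 1: removing the pole at zero.* We define real matrix polynomials $X_{p+1}=I,X_p,\dots,X_1$ in turn. The product $X_{t+1}(\zeta)(I-\lambda(\zeta)H_t)$ is a polynomial plus $\frac{\Lambda}{4\zeta}X_{t+1}(0)H_t$. Let $P_t$ be the orthogonal projection onto the range of $X_{t+1}(0)H_t$, and let $B_t(\zeta)=I-P_t+\zeta P_t$. Then

$$X_t(\zeta)=B_t(\zeta)X_{t+1}(\zeta)(I-\lambda(\zeta)H_t)$$

is a polynomial. With $B=B_1\cdots B_p$, the polynomial $X=X_1=BW$ satisfies $X(1)=I$ and $\|X\|\le1$ on the circle.

The symmetric matrix $\Theta=\sum_tP_t$ satisfies

$$\|\Theta\|\le p,\qquad\operatorname{tr}\Theta\le\sum_t\operatorname{rank}H_t.\tag{13}$$

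It is positive definite. Indeed, $\Theta v=0$ implies $P_tv=0$ for all $t$, and so $v^TW=v^TX$. This is a polynomial invariant under $\zeta\mapsto1/\zeta$, hence a constant. It follows that $v^TH=0$ and $v=0$.

*Step 2: a rational function with poles only on the circle.* For $|\zeta|<1$, the matrix $B_t$ fixes the vectors annihilated by $P_t$ and strictly shortens all others. Since $\Theta$ is positive definite, $\Gamma=BB^T=B_1\cdots B_pB_p\cdots B_1$ has norm below 1 there. Thus

$$\psi=\operatorname{tr}\big[(I-\Gamma)^{-1}(I-X)\big]$$

is a rational function with no pole in the open disk.

Put $E=(B^T+B^{-1})/2$ and $D=(B^T-B^{-1})/2$. Then $I-\Gamma=-2BD$ and $I-X=B(E-D-W)$, so

$$\psi=\tfrac12\operatorname{tr}I+\tfrac12\operatorname{tr}\big[D^{-1}(W-E)\big].\tag{14}$$

Because $B(\zeta)^{-1}=B(1/\zeta)^T$, the substitution $\zeta\mapsto1/\zeta$ preserves $E$ and changes the sign of $D$. Hence $\psi(\zeta)+\psi(1/\zeta)$ is constant. So $\psi$ has no pole outside the circle either, including at infinity.

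*Step 3: the sign of $\psi'(1)$.* For every complex vector $v$, the rational function $v^*(I-\Gamma)^{-1}v$ has nonnegative real part in the disk. Let $|\zeta_0|=1$. As $\zeta\to\zeta_0$ inside the disk, the argument of $1-\zeta/\zeta_0$ can be any number in $(-\pi/2,\pi/2)$. The principal part of the function at $\zeta_0$ must therefore be a nonnegative multiple of $1/(1-\zeta/\zeta_0)$. By polarization, the principal part of $(I-\Gamma)^{-1}$ is $N/(1-\zeta/\zeta_0)$, with $N$ Hermitian and positive semidefinite.

The corresponding coefficient for $\psi$ is $\operatorname{tr}[N(I-X(\zeta_0))]$. It has nonnegative real part because $\|X(\zeta_0)\|\le1$, and it vanishes if $\zeta_0=1$. Thus

$$\psi(\zeta)=\text{const}+\sum_j\frac{c_j}{1-\zeta/\zeta_j},\qquad|\zeta_j|=1,\quad\zeta_j\ne1,\quad\operatorname{Re}c_j\ge0.$$

Differentiating gives

$$\operatorname{Re}\psi'(1)=-\sum_j\frac{\operatorname{Re}c_j}{|1-\zeta_j|^2}\le0.\tag{15}$$

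*Step 4: the value of $\psi'(1)$.* For $\zeta=e^\sigma$ we have $B_t=e^{\sigma P_t}$. With the skew-symmetric matrix $K=\sum_{s<t}(P_tP_s-P_sP_t)$, expansion at $\sigma=0$ gives

$$D=\sigma\Theta+O(\sigma^3),\quad E=I+\tfrac{\sigma^2}2(\Theta^2+K)+O(\sigma^4),\quad W=I+\tfrac{\Lambda\sigma^2}4H+O(\sigma^4).$$

Since $\operatorname{tr}(\Theta^{-1}K)=0$, equation (14) yields $8\psi'(1)=\Lambda\operatorname{tr}(\Theta^{-1}H)-2\operatorname{tr}\Theta$. By (13) and (15),

$$\frac\Lambda p\operatorname{tr}H\le\Lambda\operatorname{tr}(\Theta^{-1}H)\le2\operatorname{tr}\Theta\le2\sum_t\operatorname{rank}H_t.\qquad∎$$

**Proof (Theorem 1).** By Lemma 4, only the last inequality remains. Take $\xi,\eta$ from (5), and put

$$\kappa=\frac\xi\eta=\tanh\xi\tanh\eta,\qquad c=\frac\tau{\cosh2\xi+\cosh2\eta},\qquad L(y)=c(y+\cosh2\xi).\tag{16}$$

Using $\cosh2\xi+\cosh2\eta=2(\cosh^2\xi+\sinh^2\eta)$, we find

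$$L(\cosh2\eta)=\tau,\qquad L(-1)=2c\sinh^2\xi=1/F(\tau),\tag{17}$$

$$\sinh2\xi+\kappa\sinh2\eta=2\tanh\xi\,(\cosh^2\xi+\sinh^2\eta)=1/c.\tag{18}$$

As $\kappa\sinh2\eta=2\xi/\gamma$, equation (18) says that the conclusion of Lemma 5 fails. Hence $|\det Q(\lambda)|>1$ for some $\lambda\in(0,F(\tau))$, and this $\lambda$ is not admissible. ∎

The inadmissible value just found depends only on (9), so reordering the blocks cannot make it admissible.

**Proof (Theorem 2).** Lemma 6 gives $\Lambda_{\mathbf S}\le2p$, by (4) and $\sum_t\operatorname{rank}H_t\le m$.

For the second bound in (7) we use M. Riesz's lemma [1, Section 5.1]: a real trigonometric polynomial $T$ of degree at most $p$, with $T(0)=\max|T|=1$, has no zero in $|\theta|<\pi/2p$. By (9) there is a real unit vector $x$ with $Q(1/r)x=0$. Applying the lemma to

$$T(\theta)=\langle Q(\Lambda_{\mathbf S}\sin^2(\theta/2))x,x\rangle$$

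gives $1/r\ge\Lambda_{\mathbf S}\sin^2(\pi/4p)$.

For $\mathbf U$ we control only the spectral radius, and we use a comparison argument in the spirit of [10]. By Vesentini's theorem [17], the spectral radius of a holomorphic matrix function is subharmonic, so it obeys the maximum principle.

Take $\Lambda=\Lambda_{\mathbf U}$ in (12). The polynomial $\zeta^pW(\zeta)$ has spectral radius at most 1 on the circle, and hence in the disk. Every complex $\lambda$ equals $\lambda(\zeta)$ for some $\zeta$ with $|\zeta|=e^{-s}\le1$. For this $\zeta$,

$$\rho(Q(\lambda))\le e^{ps},\qquad|\lambda|=\frac{\Lambda|1-\zeta|^2}{4|\zeta|}\ge\Lambda\sinh^2(s/2)\ge\frac{\Lambda s^2}4.$$

So $\rho(Q(\lambda))\le e^2$ on the circle $|\lambda|=\Lambda/p^2$. The polynomial $(I-Q(\lambda))/\lambda$ has the value $H$ at zero, and a second use of the maximum principle gives

$$r\le\rho(H)\le(1+e^2)p^2/\Lambda.$$

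Finally, apply Lemma 5 with $\eta=0$, $\coth^2\xi=r\Lambda$ and $c=1/(2\Lambda\sinh^2\xi)$. This choice is possible because $r\Lambda\ge2$, and it gives $L(-1)=1/\Lambda$ and $L(1)=r$. The lemma yields

$$2\Lambda\sinh^2\xi<\sinh2\xi+2\xi<2\sinh2\xi,$$

so $\Lambda<2\coth\xi$. Therefore $\Lambda^2<4r\Lambda\le4(1+e^2)p^2<36p^2$. ∎

## 3. The extremal systems

Call a list of positive numbers $g_1,\dots,g_p$ *$\Lambda$-stable* if its mean is 1 and

$$q(\lambda)=\prod_{j=1}^p(1-\lambda g_j)\quad\text{satisfies}\quad|q(\lambda)|<1\ \text{ for }0<\lambda\le\Lambda.$$

We first find stable lists and then turn them into systems. The measure in the next proof comes from balayage of point masses onto an interval, a standard device of potential theory [15]. We verify its properties directly.

**Lemma 7.** *If $\tau>1$ and $0<\Lambda<F(\tau)$, there is a $\Lambda$-stable list whose entries are at most $\tau$.*

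**Proof.** *Step 1: a limiting distribution.* Use the notation of (5) and (16), and put

$$w_-=-e^{-2\xi},\quad y_-=-\cosh2\xi,\qquad w_+=e^{-2\eta},\quad y_+=\cosh2\eta.$$

The Poisson kernels $\omega_\pm(\theta)=1+2\sum_{k\ge1}w_\pm^k\cos k\theta$ satisfy

$$\omega_-=\frac{\sinh2\xi}{\cosh2\xi+\cos\theta}\ge\tanh\xi,\qquad\omega_+=\frac{\sinh2\eta}{\cosh2\eta-\cos\theta}\le\coth\eta.$$

Hence $\omega_--\kappa\omega_+\ge0$. Let $\mu$ be the image of the measure $(\omega_--\kappa\omega_+)\,d\theta/\pi$ on $[0,\pi]$ under $\theta\mapsto L(\cos\theta)$, plus a mass $\kappa$ at $L(y_+)=\tau$. By (17), $\mu$ is a probability measure on $[1/F(\tau),\tau]$. By (18), its mean is

$$c(w_--\kappa w_++\kappa y_+-y_-)=c(\sinh2\xi+\kappa\sinh2\eta)=1.$$

We claim that

$$J:=\int\log|1-\lambda h|\,d\mu(h)\le0\qquad\text{for }0<\lambda\le F(\tau).\tag{19}$$

Write $1/\lambda=L(y)$, where $y=(w+1/w)/2\ge-1$. From (11) and direct factorization,

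$$\frac1\pi\int_0^\pi\omega_\pm\log|2(y-\cos\theta)|\,d\theta=\log\frac{|1-ww_\pm|^2}{|w|},\qquad|2(y-y_\pm)|=\frac{|w-w_\pm|\,|1-ww_\pm|}{|ww_\pm|}.$$

Also $1-\lambda L(y')=(y-y')/(y-y_-)$ for every $y'$, and $\log|w_-|=\kappa\log w_+$. Combining these facts gives

$$J=\log\left|\frac{1-ww_-}{w-w_-}\right|-\kappa\log\left|\frac{1-ww_+}{w-w_+}\right|.$$

If $y\le1$, then $|w|=1$ and $J=0$. Otherwise $0<w<1$. In terms of $z=(1-w)/(1+w)\in(0,1)$,

$$J=\log\frac{1+z\tanh\xi}{1-z\tanh\xi}-\kappa\log\left|\frac{\tanh\eta+z}{\tanh\eta-z}\right|,$$

$$\frac{dJ}{dz}=2\tanh\xi\left(\frac1{1-z^2\tanh^2\xi}-\frac1{1-z^2\coth^2\eta}\right).$$

So $J$ decreases on $(0,\tanh\eta)$, equals $-\infty$ at $\tanh\eta$, and increases on $(\tanh\eta,1)$. Its limits at $0$ and $1$ are $0$ and $2\xi-2\kappa\eta=0$. This proves (19).

*Step 2: passing to a finite list.* Choose $\tau'\in(1,\tau)$ with $f:=F(\tau')>\Lambda$, and let $\mu$ be the measure for $\tau'$. For small $\delta>0$, let $\mu'$ be $(1-\delta)\mu$ plus a mass $\delta$ at $1/f$. Put

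$$\varphi(\lambda,h)=\lambda^{-1}\log|1-\lambda h|,\qquad\varphi(0,h)=-h.$$

This function is upper semicontinuous and bounded above on $[0,f]\times[1/f,\tau']$. By (19), $\int\varphi(\lambda,h)\,d\mu'(h)\le-\delta/f$ for all $\lambda\in[0,f]$.

Take uniform distributions $\mu_k$ on finite lists in $[1/f,\tau']$ that converge weakly to $\mu'$. If $\lambda^{(k)}\to\lambda$ in $[0,f]$, upper semicontinuity gives

$$\limsup_k\int\varphi(\lambda^{(k)},h)\,d\mu_k(h)\le\int\varphi(\lambda,h)\,d\mu'(h)<0.$$

The same holds along subsequences. By compactness, for large $k$ we have $\int\varphi(\lambda,h)\,d\mu_k(h)<0$ for every $\lambda\in[0,f]$.

Divide the list by its mean $\bar h$. The result is $(\bar hf)$-stable and has entries at most $\tau'/\bar h$. For small $\delta$ and large $k$, the mean is so close to 1 that $\bar hf\ge\Lambda$ and $\tau'/\bar h\le\tau$. ∎

Part (ii) of the next lemma adds one small eigenvalue at a time, an idea of Fisher and Fuller [6].

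**Lemma 8.** *Let $g_1,\dots,g_p$ be $\Lambda$-stable. There are two systems, each with $p$ blocks of $p$ unit rows, $M_t=I$ and $r=\max_jg_j$, such that*

*(i) the first has $\Lambda_{\mathbf S}\ge\Lambda$;*

*(ii) the second is square and nonsingular and has $\Lambda_{\mathbf U}\ge\Lambda$.*

**Proof.** Every real symmetric matrix is orthogonally similar to one with constant diagonal [9]. Consequently, a positive semidefinite matrix whose rank and trace both equal $\ell$ can be written as $C^TC$, where $C$ has $\ell$ unit rows. To see this, take any factor $C$ with $\ell$ rows and multiply it on the left by an orthogonal matrix that equalizes the diagonal of $CC^T$. It therefore suffices to specify positive semidefinite $H_t$ of rank and trace $p$.

For (i), take

$$H_t=\operatorname{diag}(g_{t+1},\dots,g_{t+p}),\tag{20}$$

with indices modulo $p$. Then $Q(\lambda)=q(\lambda)I$.

For (ii), we claim that there are independent unit vectors $u_1,\dots,u_p\in\mathbb R^p$ such that

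$$R(\lambda)=(I-\lambda g_pu_pu_p^T)\cdots(I-\lambda g_1u_1u_1^T)$$

has spectral radius below 1 for $0<\lambda\le\Lambda$. Given the claim, apply it to each shifted list $(g_{t+j})_{t=1}^p$ to obtain vectors $u_{t,j}$. Replace the $j$th diagonal entry of (20) by the $p\times p$ block $g_{t+j}u_{t,j}u_{t,j}^T$. The new $H_t$ have rank and trace $p$, and their sum is positive definite on $\mathbb R^{p^2}$. The matrix $Q(\lambda)$ is the direct sum of the corresponding products $R(\lambda)$, so (ii) follows.

To prove the claim, let $J_1\subset\dots\subset J_p$ index the $1,\dots,p$ smallest entries of the list. Then

$$\prod_{t\in J_k}|1-\lambda g_t|<1\qquad\text{for }0<\lambda\le\Lambda.\tag{21}$$

This is clear if every factor is below 1. Otherwise $\lambda g_t\ge2$ for some $t\in J_k$. Then every omitted factor is at least 1, and the product is at most $|q(\lambda)|$.

For $1\le d\le p$, a *$d$-configuration* is a choice of unit vectors $u_t\in\mathbb R^d$ such that $u_t=e_1$ for $t\in J_{p-d+1}$, while $e_1$ and the other $d-1$ vectors form a basis.

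For any $d$-configuration and $0<\lambda\le\Lambda$, the number 1 is not an eigenvalue of $R(\lambda)$. Indeed, if $R(\lambda)x=x$, the displacements in the $p$ steps add up to zero. The $t$th displacement is a multiple of $u_t$, so those with $t\notin J_{p-d+1}$ vanish. By (21), the first coordinate of $x$ must then be zero, and the remaining displacements vanish too. Thus $x$ is orthogonal to every $u_t$, and $x=0$.

The polynomial $Z(\lambda)=(I-R(\lambda))/\lambda$ is positive definite at $\lambda=0$. By the preceding paragraph and continuity,

$$\det Z(\lambda)>0\qquad\text{for }0\le\lambda\le\Lambda.\tag{22}$$

We now construct, by induction on $d$, a $d$-configuration for which all eigenvalues $z$ of $Z(\lambda)$ satisfy

$$2\operatorname{Re}z>\lambda|z|^2\qquad\text{for }0\le\lambda\le\Lambda.\tag{23}$$

For $\lambda>0$ this means $|1-\lambda z|<1$, so the case $d=p$ is the claim. The case $d=1$ is the stability of the list.

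Given such a $d$-configuration with $d<p$, embed it in $\mathbb R^{d+1}$. For the index $t\in J_{p-d+1}\setminus J_{p-d}$, replace $u_t$ by $e_1\cos\epsilon+e_{d+1}\sin\epsilon$. For small $\epsilon>0$ this is a $(d+1)$-configuration. As $\epsilon\to0$, the new $Z(\lambda)$ tends uniformly to the direct sum of the old one and $0$.

By compactness and continuity of eigenvalues, the following holds for small $\epsilon$ and all $\lambda\in[0,\Lambda]$: $d$ eigenvalues satisfy (23) and stay a fixed distance from zero, and the last eigenvalue is as small as we wish. The first $d$ are closed under conjugation and have positive real parts, so their product is positive. By (22), the last eigenvalue is real and positive. Once it is below $2/\Lambda$, it also satisfies (23). ∎

**Proof (Theorem 3).** Part (a) follows from Theorem 1, Lemma 7 and Lemma 8(i).

For (b), let $T_p$ be the Chebyshev polynomial of degree $p$. For $\epsilon>0$, take its damped version [7, Section IV.2]

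$$q(\lambda)=\frac{T_p(1+\epsilon-s\lambda)}{T_p(1+\epsilon)},\qquad s=\frac{pT_p(1+\epsilon)}{T_p'(1+\epsilon)}.$$

It has $p$ positive zeros and satisfies $q(0)=1$ and $q'(0)=-p$. Also $|q|<1$ on $(0,2/s]$. So the reciprocals $g_j$ of its zeros form a $\Lambda$-stable list with $\Lambda=2/s$. As $\epsilon\to0$, we have $s\to1/p$, and the smallest zero tends to $p(1-\cos(\pi/2p))$. Hence

$$\Lambda\to2p,\qquad\Lambda\max_jg_j\to1/\sin^2(\pi/4p).\tag{24}$$

Lemma 8(i) and Theorem 2 now give (b).

Part (c) follows from Lemma 4 and from Lemma 8(ii) applied to the same lists.

For (d), use (24) to choose a $\Lambda$-stable list whose maximum $g$ satisfies $\Lambda g>2C$. For small $\delta>0$, put

$$H_t=c\,\operatorname{diag}(g_{t+1},\dots,g_{t+p},\delta),\qquad c=\frac{p+1}{p+\delta}.$$

These matrices have rank and trace $p+1$, so they come from blocks of unit rows. If $\delta$ is small, then $\|Q(\lambda)\|<1$ on $(0,\Lambda/c]$, and so $\Lambda/c<\Lambda_{\mathbf S}$. Moreover, the norm and spectral radius of $Q(\Lambda/c)$ both equal $(1-\Lambda\delta)^p$.

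For any parameters satisfying (3), the linear part of $\mathbf U$ multiplies the last coordinate by at least $(1-2\delta/g)^p$. For $\mathbf S$ both numbers are squared. In either case the ratio of the asymptotic rates is at least

$$\frac{\log(1-\Lambda\delta)}{\log(1-2\delta/g)},$$

which tends to $\Lambda g/2>C$ as $\delta\to0$. ∎

## 4. Results for particular systems

### 4.1. Systems with one dominant block

When a single block determines $r$, the range (3) is exact for $\mathbf U$ only in a degenerate situation.

**Proposition 9.** *Suppose that $\rho(H_s)=r$ for exactly one block $s$. Then $\Lambda_{\mathbf U}=2/r$ if and only if some $x\ne0$ satisfies $H_sx=rx$ and $A_tx=0$ for all $t\ne s$.*

**Proof.** By Lemma 4 and continuity, $\Lambda_{\mathbf U}=2/r$ exactly when $Q(2/r)$ has an eigenvalue of modulus 1. A vector as described gives the eigenvalue $-1$.

Conversely, let $Q(2/r)x=zx$ with $|z|=1$ and $x\ne0$. Identity (10), which also holds for complex vectors, forces $y^t=0$ for $t\ne s$. The subiterates therefore equal $x$ before step $s$ and $zx$ after it. So $A_tx=0$ for $t\ne s$, and $(I-2H_s/r)x=zx$. Since $H_s$ is symmetric, $z=\pm1$. The value $z=1$ would give $Ax=0$, which is impossible in the row space. Hence $H_sx=rx$, and we may take a nonzero real or imaginary part of $x$. ∎

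### 4.2. A system that exceeds the Chebyshev bound

The second bound in (7) is false for $\mathbf U$. For $p=2$ it equals $4+2\sqrt2<7$. The product $r\Lambda_{\mathbf U}$ is unchanged by a common scaling of the weights, so we may ignore (4) and take

$$H_1=7uu^T,\quad u=(1/2,\sqrt3/2)^T,\qquad H_2=\operatorname{diag}(2,1).$$

The trace of $Q(\lambda)$ is $T=2-10\lambda+\frac{35}4\lambda^2$, and its determinant is $\Delta=(1-7\lambda)(1-2\lambda)(1-\lambda)$. A real $2\times2$ matrix has spectral radius below 1 if $1-\Delta$ and $1+\Delta\pm T$ are positive. Here

$$\begin{aligned}1-\Delta&=\lambda(10-23\lambda+14\lambda^2),\\1+\Delta-T&=\lambda^2(\tfrac{57}4-14\lambda),\\1+\Delta+T&=4(1-\lambda)(1-2\lambda)^2+\lambda^2(2\lambda-\tfrac14).\end{aligned}$$

All three are positive on $(0,1]$. The quadratic in the first line has negative discriminant. In the third line, the last term is negative only for $\lambda<1/8$, where it exceeds $-1/256$ and the first term exceeds 1. Thus $r\Lambda_{\mathbf U}>7$.

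### 4.3. Parallel-beam projection data

Let the entries of $A$ be the lengths of intersection of lines with unit square pixels. Let each block consist of parallel lines at unit spacing, and use the standard weights.

A pixel meets at most two lines of a block, so the Cauchy–Schwarz inequality gives the familiar sparsity bound $r\le2$ (compare [2]). For $\tau=2$, equation (5) gives $\eta\approx1.282$, and $F(2)\approx6.15$. By Theorem 1,

$$1\le\Lambda_{\mathbf S}\le\Lambda_{\mathbf U}<6.2,$$

whatever the image size and the number, directions and order of the views. The first experiment of [12] raised $\lambda$ by a factor of 775, to $1.5$. In this model, the interval of convergence ends before $4.2$ times that value.

That experiment used a $365\times365$ image, and its largest block had 517 lines.

**Proposition 10.** *In the model above, suppose that a block has 517 lines meeting the interior of a $365\times365$ image. Then $r>3/2$, so (3) requires $\lambda<4/3$.*

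**Proof.** Take the image to be $[0,365]^2$. After a reflection, the lines are $cx_1+sx_2=\delta+j$ for $0\le j\le516$, where $c,s\ge0$, $c^2+s^2=1$ and $0<\delta<365(c+s)-516$. By central symmetry we may assume

$$\delta\le(365\sqrt2-516)/2<0.094.$$

Also $c+s>516/365$, which gives $(c-s)^2<0.0015$ and $c,s>0.68$.

The first line meets only the corner pixel. The second meets that pixel and its two neighbors, in lengths proportional to

$$c+s-1-\delta,\qquad1+\delta-c,\qquad1+\delta-s.$$

The first number exceeds $0.319$. The other two have sum below $0.775$, so the sum of their squares is less than

$$(0.775^2+0.0015)/2<3(0.319)^2.$$

The two normalized rows therefore have inner product greater than $1/2$. The corresponding $2\times2$ principal submatrix of $G_t$ has an eigenvalue above $3/2$, and so does $G_t$. ∎

In [12], a line spacing of one pixel is stated for the second experiment. If the first used the same model, then its runs with $\lambda=1.5$ and $\lambda=1.75$ were outside the range (3), although both met their stopping criterion. Proposition 9 shows how convergence can persist beyond that range. We do not claim that these two values are admissible for that particular matrix.

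## 5. Conclusions

Under the normalization (4), the interval of relaxation parameters that starts at zero and gives perturbation-resilient convergence has length at least $2/r$. For $r\le\tau$ its length is less than $F(\tau)$, and this bound cannot be lowered for either method. With $p$ blocks, the interval can be longer than the known range by a factor of order $p^2$ and no more. On suitable systems this yields a gain of the same order in the asymptotic rate.

For fixed $p$, the constants are exact for the symmetric method. For the nonsymmetric method they are determined only up to absolute factors, and Section 4.2 shows that with general weights the two methods have different constants for $r\Lambda$ already at $p=2$. The exact nonsymmetric constants remain open.
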